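# A Short Convergence Proof for Thresholded Wirtinger Flow in Sparse Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse blind deconvolution asks for an $s_h$-sparse kernel and an $s_x$-sparse coefficient vector in $\mathbb C^N$, given $M$ samples of a convolution. The main theorem of Chen, Lan and Zhao states that thresholded Wirtinger flow (ThWF) with step size $\eta$ reduces the error by a factor $1-\eta/16$ at every iteration. Their argument uses uniform Hessian estimates, chaining and a leave-one-out induction. We obtain the same contraction from one covariance estimate and a direct expansion of the update. The refinement stage needs $M\gtrsim(s_h+\mu^2s_x)\log(MN)$ samples instead of $\mu^2(s_h+s_x)\log^9M$, where $\mu$ measures spectral flatness. The proof also covers noise.

The printed theorem needs two corrections, both already used in its original proof: a sample requirement for the initialization, and a smaller range of step sizes. We give counterexamples showing that neither can be omitted. We prove the corrected theorem for every $\eta<32/33$, which is the exact range.

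## 1 Introduction

### 1.1 Motivation

A signal that passes through an unknown multipath channel, or an image taken with an unknown blur, is observed as a convolution of two unknown vectors. Sparsity can make such a pair identifiable, but the fitting problem remains nonconvex. Chen, Lan and Zhao [2] solve it by a sparse spectral estimate followed by scaled gradient steps with hard thresholding. Their main result, [2, Theorem 2], is the linear convergence of this method.

The analysis in [2] bounds the Hessian on a region of incoherent points, tracks the scaling of the iterates, and uses $M$ auxiliary trajectories to keep the iterates in the region. Several of these steps are referred to the long analysis in [7]. In this paper, we show that none of them is needed.

### 1.2 Related Work

**Subspace priors.** Ahmed, Recht and Romberg [1] lifted blind deconvolution to a linear problem on matrices. They used matrix concentration to prove a near-isometry on the tangent space at the solution, and our probabilistic estimate extends that one. Li et al. [5] analyzed gradient descent with an incoherence penalty, which Ma et al. [7] removed by leave-one-out arguments. Pinilla and Egiazarian [8] recently gave a short analysis of a different method, which eliminates one factor and constrains the spectrum of the other.

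**Sparsity priors.** Lee et al. [4] studied alternating minimization with a projection onto spectrally flat vectors. Near-isometries on sparse lifted matrices, with about $s_hs_x$ samples, appear in [6] and [3]. The only earlier analysis of ThWF for this problem that we know of is [2]. We keep two of its ideas: an entrywise bound identifies the supports, and thresholding preserves them while the error is below half the smallest nonzero entry.

**Scaled gradient descent.** The gradient step of ThWF is the rank-one case of the method of Tong, Ma and Chi [9]. We follow them in splitting a step into its population version and a perturbation. The optimality condition for the best rescaling is used in both [7] and [9].

### 1.3 Our Contributions

- **A short proof.** One concentration lemma and one deterministic lemma give the contraction. The only nonelementary result cited is Lieb's concavity theorem, in the form given by Tropp [10].
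- **Weaker hypotheses.** The contraction holds uniformly on a ball, with no incoherence condition on the iterates. The sample bound has one logarithm and the asymmetric dependence on $\mu$ left open in [2, Section 4.1].
- **Noise.** The same lemmas give a squared error floor of order $\sigma^2(s_h+\mu^2s_x)\log(MN)$, in place of $\sigma^2M$.
- **Necessary corrections.** Read literally, [2, Theorem 2] is false. We prove this, and we prove its conclusion under hypotheses no stronger than those its proof invokes.

## 2 Technical Overview

Write an iterate as $h=h^\star+p$, $x=x^\star+q$. Its lifted error is
$$hx^{\mathsf H}-h^\star x^{\star\mathsf H}=px^{\star\mathsf H}+h^\star q^{\mathsf H}+pq^{\mathsf H}.$$
The first two terms lie in a fixed space of dimension about $s_h+s_x$. The products $pq^{\mathsf H}$ span a space of dimension $s_hs_x$, which may exceed $M$. Earlier proofs need incoherence of the iterates to control this last term.

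However, to preserve the supports one already works at a distance below the smallest nonzero amplitude $m$, and $m^2\le1/s_h$. We therefore write $pq^{\mathsf H}=mY$ and treat $Y$ as a free matrix. Each of its $s_hs_x$ coordinates enters the variance with weight $m^2$, so together they cost no more than $s_x$ ordinary coordinates. One covariance estimate for the triple $(p,q,Y)$ then controls the gradient on the whole ball. Because the estimate is uniform, the dependence of the iterates on the data plays no role.

What remains is the population step. To first order it multiplies $p$ and $q$ by matrices with eigenvalues $1-\eta$ and $1-2\eta$.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\langle X,Y\rangle=\operatorname{tr}(X^{\mathsf H}Y)$. The $l$-th standard basis vector is $\mathbf 1_l$. The vector $u_S$ agrees with $u$ on $S$ and vanishes elsewhere. The symbol $\lesssim$ hides a constant factor. Throughout, $M\ge2$.

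## 3 Sparse Blind Deconvolution

In the Fourier domain the data are
$$y_j=b_j^{\mathsf H}h^\star x^{\star\mathsf H}a_j+e_j,\qquad j\in[M].$$
Here $h^\star\in\mathbb C^M$ and $x^\star\in\mathbb C^N$ have supports $I_h$ and $I_x$, of sizes $s_h$ and $s_x$. The $b_j$ are the columns of a unitary Fourier matrix, so $\sum_jb_jb_j^{\mathsf H}=I$ and all their entries have modulus $M^{-1/2}$. The noise $e\sim\mathcal{CN}(0,\sigma^2I)$ is independent of the $a_j$.

Only the product $X^\star=h^\star x^{\star\mathsf H}$ affects the data, and the algorithms are homogeneous. As in [2, Appendix C], we normalize $\|h^\star\|=\|x^\star\|=1$. The lifted operator and its adjoint are
$$\mathcal A(X)=(b_j^{\mathsf H}Xa_j)_{j\in[M]},\qquad \mathcal A^{\mathsf H}(w)=\sum_jw_jb_ja_j^{\mathsf H}.$$
Both algorithms below are those of [2].

### 3.1 Sparse Spectral Initialization

**Algorithm 1.** Form $Z=\mathcal A^{\mathsf H}(y)$ and score each row and column by its largest entry in modulus. Let $\widehat I_h$ index the $s_h$ best rows and $\widehat I_x$ the $s_x$ best columns. Compute the leading singular triple $(\sigma_1,u,v)$ of the selected submatrix. Return $z^0=(h^0,x^0)=\sqrt{\sigma_1}\,(u,v)$, padded with zeros.

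### 3.2 Thresholded Wirtinger Flow

**Algorithm 2.** Given $z^k=(h,x)$, put $G=\mathcal A^{\mathsf H}(\mathcal A(hx^{\mathsf H})-y)$ and
$$h'=h-\eta\frac{Gx}{\|x\|^2},\qquad x'=x-\eta\frac{G^{\mathsf H}h}{\|h\|^2}.$$
Set $z^{k+1}=(\mathcal T_{s_h}h',\mathcal T_{s_x}x')$, where $\mathcal T_s$ keeps the $s$ entries of largest modulus.

## 4 Main Results

The error of $z=(h,x)$ is measured up to rescaling:
$$\operatorname{dist}(z,z^\star)=\inf_{\alpha\ne0}\left(\|h/\bar\alpha-h^\star\|^2+\|\alpha x-x^\star\|^2\right)^{1/2}.$$
We call $z$ *sparse* if $h$ and $x$ have at most $s_h$ and $s_x$ nonzero entries. Let $m_h$ and $m_x$ be the smallest nonzero moduli in $h^\star$ and $x^\star$, and let $m=\min\{m_h,m_x\}$. The assumptions are taken from [2].

**Assumption 1.** *The $a_j$ are independent $\mathcal{CN}(0,I_N)$ vectors.*

**Assumption 2.** *$|b_j^{\mathsf H}h^\star|\le\mu/\sqrt M$ for all $j$, where $\mu\ge1$.*

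**Assumption 3.** *$m_h\ge C_h/\sqrt{s_h}$ and $m_x\ge C_x/\sqrt{s_x}$ for constants $C_h,C_x>0$.*

We use the abbreviations
$$K=s_h+\mu^2s_x,\qquad L=\log(MN),\qquad \delta=42\sqrt{KL/M},\qquad \nu=\sigma\sqrt M.$$
Below, $C_1$ is a large absolute constant, and $C_0,C_2$ are large constants depending only on $C_h,C_x$.

**Theorem 1.** *Let Assumptions 1–3 hold, with $\nu\le1$ and $M\ge C_0\mu^2s_hs_xL$. With probability $1-O(M^{-10})$, Algorithm 1 selects $I_h$ and $I_x$, and $\operatorname{dist}(z^0,z^\star)\le9\delta$.*

### 4.1 Noiseless Case

For $0<\eta<32/33$, define
$$\varepsilon=\min\Big\{\frac12,\ \frac2\eta-\frac{33}{16}\Big\},\qquad r=\min\Big\{\frac m2,\ \frac\varepsilon{10}\Big\}.$$
Thus $\varepsilon=1/2$ for all $\eta\le3/4$, and $\varepsilon\ge1/48$ for all $\eta\le0.96$.

**Theorem 2.** *Let Assumptions 1–3 hold, with $\sigma=0$ and $0<\eta<32/33$. Each of the following holds with probability $1-O(M^{-10})$.*

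*(a) If $M\ge C_1\varepsilon^{-2}KL$, then from every sparse $z^0$ with $\operatorname{dist}(z^0,z^\star)\le r$, the iterates of Algorithm 2 have supports $I_h,I_x$ and satisfy*
$$\operatorname{dist}(z^{k+1},z^\star)\le(1-\eta/16)\operatorname{dist}(z^k,z^\star)\qquad\text{for all }k\ge0.\tag{1}$$

*(b) If $M\ge C_2\varepsilon^{-2}(s_h+s_x)KL$, then the same conclusion holds from the output of Algorithm 1.*

The table compares these hypotheses with those used in [2, Appendix C.2], whose base case invokes the initialization guarantee [2, Theorem 1].

| | Proof in [2] | Theorem 2 |
|---|---|---|
| Samples for refinement | $\mu^2(s_h+s_x)\log^9M$ | $(s_h+\mu^2s_x)L$ |
| Initial distance | $\min\{m/2,\ 1/\log^2M\}$ | $\min\{m/2,\ \varepsilon/10\}$ |
| Incoherence of iterates | required | not required |
| Samples for initialization | $(s_h^2+\mu^4s_x^2)\log M$ | $(s_h+s_x)KL$ |
| Step size | sufficiently small | any $\eta<32/33$ |

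Since $(s_h+s_x)K\le K^2\le2(s_h^2+\mu^4s_x^2)$, each requirement on the right follows from the one on its left, for suitable constants. This comparison takes $N$ polynomial in $M$, as [2] does when it replaces $\log(MN)$ by $\log M$. Our theorems hold for every $N$.

### 4.2 Noisy Case

**Theorem 3.** *Allow $\sigma>0$ in Theorem 2. Assume $32\delta\nu\le r$ in part (a), and $\sigma\le1/\sqrt M$ in part (b). Then both parts hold with (1) replaced by*
$$\operatorname{dist}^2(z^{k+1},z^\star)\le(1-\eta/16)\operatorname{dist}^2(z^k,z^\star)+O(\eta\sigma^2KL).$$

By comparison, [2, Theorem 3] assumes $\sigma\lesssim1/\sqrt{M\log M}$ and has the larger additive term $O(\eta\sigma^2M)$.

### 4.3 Necessity of the Corrections

As printed, [2, Theorem 2] asserts (1) from the output of Algorithm 1 for every $\eta\le1$, assuming only $M\gtrsim\mu^2(s_h+s_x)\log^9M$. Both examples below satisfy this sample bound for large $M$, whatever its constant.

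**Proposition 4.** *There are noiseless instances with $N=M$ and $\mu=C_h=C_x=1$ for which Algorithms 1 and 2 behave as follows.*

*(a) Let $s_h=s_x=1$ and $32/33\le\eta\le1$. Then (1) fails at $k=0$ with probability at least $1/2-o(1)$ as $M\to\infty$.*

*(b) Let $s_h=s_x=s$ be odd and $M=s^2\lceil\sqrt{\log s}\,\rceil$. There are $\eta_s>0$ such that, with probability tending to one as $s\to\infty$, (1) fails at $k=0$ for all $0<\eta\le\eta_s$.*

The range of step sizes in Theorem 2 is therefore exact. For $s_h=s_x$ and $\mu=1$, the sample bound in Theorem 2(b) is sharp up to a factor of order $\sqrt{\log M}$, among bounds valid for all small step sizes.

## 5 Conclusions and Discussions

Linear convergence of ThWF follows from a covariance estimate once the quadratic part of the error is weighted by the smallest amplitude. Refinement needs a nearly linear number of samples, while the guarantee from Algorithm 1 needs a quadratic number in general.

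We do not analyze starting points outside the ball of radius $r$. In particular, Proposition 4(b) rules out contraction at every step, but it does not rule out eventual convergence. We also leave open whether Theorem 2(b) can be improved when $\mu$ is large or the two sparsities are very different.

## A Computations

### A.1 The Deviation Map

Define $\mathcal E(D)=\mathcal A^{\mathsf H}(\mathcal A(D)-e)-D$. The matrices in the two algorithms are then
$$Z=X^\star-\mathcal E(-X^\star),\qquad G=D+\mathcal E(D)\quad\text{with }D=hx^{\mathsf H}-X^\star.$$
For a triple $\xi=(u,v,Y)$, put
$$W(\xi)=ux^{\star\mathsf H}+h^\star v^{\mathsf H}+mY,\qquad\|\xi\|^2=\|u\|^2+\|v\|^2+\|Y\|_F^2.$$
Call $(S,J)$ *admissible* if $S=I_h\cup\{l\}$ and $J=I_x\cup\{i\}$ for some $l\in[M]$ and $i\in[N]$. The following lemma is proved in Appendix E.

**Lemma 5.** *If $\delta\le6$, then with probability at least $1-8(MN)^{-10}$,*
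$$|\langle W(\zeta),\mathcal E(W(\xi))\rangle|\le\delta\|\zeta\|(\|\xi\|+\nu)\tag{2}$$
*for all admissible $(S,J)$ and all triples $\xi,\zeta$ supported on $(S,J,S\times J)$.*

### A.2 Alignment

The rescaling $(h,x)\mapsto(h/\bar\alpha,\alpha x)$ leaves $G$ unchanged and commutes with Algorithm 2. When $h,x\ne0$, the infimum defining the distance is attained. To analyze one step, we may therefore assume that it is attained at $\alpha=1$.

Put $p=h-h^\star$ and $q=x-x^\star$. At $\alpha=1+t$, the squared error changes to first order by $2\operatorname{Re}\big(t(q^{\mathsf H}x-h^{\mathsf H}p)\big)$. Hence $q^{\mathsf H}x=h^{\mathsf H}p$. Since $D=px^{\mathsf H}+h^\star q^{\mathsf H}=hq^{\mathsf H}+px^{\star\mathsf H}$, this gives
$$Dx=\|x\|^2p+h^\star h^{\mathsf H}p,\qquad D^{\mathsf H}h=\|h\|^2q+x^\star x^{\mathsf H}q.\tag{3}$$

## B Proof of Theorem 1

### B.1 Exact Support Recovery

Let $F=Z-X^\star=-\mathcal E(-X^\star)$. Apply Lemma 7 of Appendix E to each pair of matrices $X^\star,\mathbf 1_l\mathbf 1_i^{\mathsf H}$, with $T=3\mu^2$ and $t=m_hm_x/8$. For large $C_0$, Assumption 3 and a union bound give
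$$\max_{l,i}|F_{li}|\le t(1+\nu)\le m_hm_x/4\tag{4}$$
with probability $1-O(M^{-10})$. The entries of $Z$ then have modulus at least $3m_hm_x/4$ on $I_h\times I_x$, and at most $m_hm_x/4$ elsewhere. So both supports are found.

### B.2 Closeness to Ground Truth

Restrict $Z$ and $F$ to $I_h\times I_x$. By (4), $\|F\|\le\sqrt{s_hs_x}\,m_hm_x/4\le1/4$, so $\sigma_1\ge3/4$. Since $K\le2\mu^2s_hs_x$, Lemma 5 applies. Taking $\xi=(-h^\star,0,0)$ in (2) gives
$$\|Fx^\star\|\le2\delta,\qquad\|F^{\mathsf H}h^\star\|\le2\delta.$$

Let $u_\perp,v_\perp$ be the components of the singular vectors $u,v$ orthogonal to $h^\star,x^\star$. Put $\omega=\max\{\|u_\perp\|,\|v_\perp\|\}$. Projecting $\sigma_1u=Zv$ onto the orthogonal complement of $h^\star$ yields
$$\tfrac34\|u_\perp\|\le\|Fv\|\le2\delta+\omega/4.$$
By symmetry, $\frac34\|v_\perp\|$ has the same upper bound. Hence $\omega\le4\delta$ and $\|Fv\|\le3\delta$.

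Choose the common phase of $u,v$ so that $c=x^{\star\mathsf H}v\ge0$. Then $1-c\le1-c^2\le\omega^2\le\omega$. The pair $(Zv,v)$ is a rescaling of $z^0$, and
$$\|Zv-h^\star\|\le(1-c)+\|Fv\|\le7\delta,\qquad\|v-x^\star\|^2=2(1-c)\le32\delta^2.$$
Thus $\operatorname{dist}^2(z^0,z^\star)\le81\delta^2$. ∎

## C Proof of Theorem 2

### C.1 Error Contraction

**Lemma 6.** *Suppose that (2) holds, $\delta\le\varepsilon/4$ and $32\delta\nu\le r$. Let $z$ be sparse with $d=\operatorname{dist}(z,z^\star)\le r$. Then the next iterate $z^+$ has supports $I_h,I_x$, and*
$$\operatorname{dist}(z^+,z^\star)\le(1-\eta/16)d+2\eta\delta\nu\le r.\tag{5}$$

*Proof.* Since $d<m$, no entry of $h$ on $I_h$ or of $x$ on $I_x$ vanishes. By sparsity, these are exactly the supports. Align $z$ as in Appendix A.2, so that $d^2=\|p\|^2+\|q\|^2$. Fix an admissible $(S,J)$ and let $E=\mathcal E(D)$.

**The perturbation.** For unit vectors $u,v$ supported on $S,J$,
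$$D=W(p,q,pq^{\mathsf H}/m),\qquad ux^{\mathsf H}=W(u,0,uq^{\mathsf H}/m),\qquad hv^{\mathsf H}=W(0,v,pv^{\mathsf H}/m).$$
Because $d\le m/2$ and $\|p\|\|q\|\le d^2/2$, these triples have squared norms at most $\frac{17}{16}d^2$, $\frac54$ and $\frac54$. Therefore (2) gives
$$\|(Ex)_S\|\le1.2\,\delta(d+\nu),\qquad\|(E^{\mathsf H}h)_J\|\le1.2\,\delta(d+\nu).\tag{6}$$

**The gradient step.** By (3),
$$h'-h^\star=\big[(1-\eta)I-\eta h^\star h^{\star\mathsf H}\big]p-\eta h^\star\Big(\frac h{\|x\|^2}-h^\star\Big)^{\mathsf H}p-\eta\frac{Ex}{\|x\|^2}.$$
The matrix in brackets has norm at most $\rho=\max\{1-\eta,2\eta-1\}$. Since $d\le1/20$, we have $\|x\|^{-2}\le(1-d)^{-2}\le1.11$ and
$$\Big\|\frac h{\|x\|^2}-h^\star\Big\|\le\frac{1+d}{(1-d)^2}-1\le4d.$$
The symmetric statements hold for $x'-x^\star$. Combining the two blocks and using (6),
$$\|(h'_S,x'_J)-z^\star\|\le(\rho+4\eta d)d+2\eta\delta(d+\nu).$$
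Now $4d+2\delta\le\varepsilon$, and the definition of $\varepsilon$ gives $\rho+\eta\varepsilon\le1-\eta/16$. Hence
$$\|(h'_S,x'_J)-z^\star\|\le(1-\eta/16)d+2\eta\delta\nu\le r.\tag{7}$$

**The thresholding step.** Let $l'\in I_h$ and $l\notin I_h$. With $S=I_h\cup\{l\}$, (7) gives
$$|h'_{l'}-h^\star_{l'}|+|h'_l|\le\sqrt2\,r<m\le|h^\star_{l'}|.$$
So $|h'_{l'}|>|h'_l|$, and $\mathcal T_{s_h}$ keeps exactly $I_h$. Likewise, $\mathcal T_{s_x}$ keeps exactly $I_x$. Taking $(S,J)=(I_h,I_x)$ in (7) proves (5). ∎

### C.2 Induction

For part (a), a large $C_1$ ensures $\delta\le\varepsilon/4$. On the event of Lemma 5, apply Lemma 6 repeatedly with $\nu=0$.

For part (b), Assumption 3 gives $m\ge\min\{C_h,C_x\}/\sqrt{s_h+s_x}$. A large $C_2$ therefore ensures $32\delta\le r$, and in particular $\delta\le\varepsilon/4$. Theorem 1 applies because $\mu^2s_hs_x\le(s_h+s_x)K$. It gives $\operatorname{dist}(z^0,z^\star)\le9\delta\le r$, so the same induction starts from $z^0$. ∎

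## D Proof of Theorem 3

Theorem 1 and Lemma 6 already allow noise. In part (b), the condition $32\delta\nu\le r$ follows from $32\delta\le r$ and $\nu\le1$. So the induction in Appendix C.2 gives (5) at every step. By convexity of the square,
$$\Big((1-\tfrac\eta{16})d+\tfrac\eta{16}\cdot32\delta\nu\Big)^2\le(1-\tfrac\eta{16})d^2+64\eta\delta^2\nu^2.$$
Finally, $\delta^2\nu^2=42^2\sigma^2KL$. ∎

## E Supporting Lemmas

We use the following consequence of Lieb's theorem [10, Corollary 3.3]. For a fixed Hermitian matrix $H$ and a random Hermitian matrix $X$ with $\mathbb Ee^X$ finite,
$$\mathbb E\operatorname{tr}\exp(H+X)\le\operatorname{tr}\exp(H+\log\mathbb Ee^X).\tag{8}$$
The next proof is the usual matrix Laplace transform argument.

**Lemma 7.** *Let $W_1,\dots,W_n\in\mathbb C^{M\times N}$ be fixed, and write $W_\xi=\sum_k\xi_kW_k$. Suppose that $\|W_\xi\|_F^2\le3\|\xi\|^2$ for all $\xi$, and that $1+M\sum_k\|W_k^{\mathsf H}b_j\|^2\le T$ for all $j$. For $0<t\le6$, with probability at least $1-2(n+1)e^{-Mt^2/(24T)}$,*
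$$|\langle W_\zeta,\mathcal E(W_\xi)\rangle|\le t\|\zeta\|(\|\xi\|+\nu)\qquad\text{for all }\xi,\zeta\in\mathbb C^n.$$

*Proof.* Write $e=\nu g$, where $g\sim\mathcal{CN}(0,I/M)$ is independent of the $a_j$. Let $\Phi$ have columns $\mathcal A(W_1),\dots,\mathcal A(W_n),g$. Its rows $\phi_j^{\mathsf H}$ are independent circular Gaussian vectors with $\mathbb E\|\phi_j\|^2\le\tau:=T/M$. Put $\Sigma_j=\mathbb E\phi_j\phi_j^{\mathsf H}$.

We have $\mathbb E\langle\mathcal A(X),\mathcal A(Y)\rangle=\langle X,Y\rangle$. So $\Sigma=\sum_j\Sigma_j$ is block diagonal, and its blocks are the Gram matrix of the $W_k$ and the scalar $1$. In particular, $\Sigma\preceq3I$. With $\Delta=\Phi^{\mathsf H}\Phi-\Sigma$,
$$\langle W_\zeta,\mathcal E(W_\xi)\rangle=\begin{pmatrix}\zeta\\0\end{pmatrix}^{\mathsf H}\Delta\begin{pmatrix}\xi\\-\nu\end{pmatrix}.$$
It thus suffices to show $\|\Delta\|\le t$.

A circular Gaussian scalar $w$ satisfies $\mathbb E|w|^{2k}=k!(\mathbb E|w|^2)^k$. Minkowski's inequality then gives $\mathbb E\|\phi_j\|^{2k}\le k!\,\tau^k$. By Hölder's inequality, for every vector $u$,
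$$u^{\mathsf H}\,\mathbb E(\phi_j\phi_j^{\mathsf H})^k\,u=\mathbb E\big[\|\phi_j\|^{2k-2}|u^{\mathsf H}\phi_j|^2\big]\le k!\,\tau^{k-1}u^{\mathsf H}\Sigma_ju.$$
For real $|\theta|\le1/(2\tau)$, summing the exponential series gives
$$\log\mathbb Ee^{\theta\phi_j\phi_j^{\mathsf H}}\preceq\mathbb Ee^{\theta\phi_j\phi_j^{\mathsf H}}-I\preceq(\theta+2\tau\theta^2)\Sigma_j.$$
Apply (8) to one summand at a time. Since the trace exponential is monotone,
$$\mathbb E\operatorname{tr}e^{\theta\Delta}\le\operatorname{tr}e^{2\tau\theta^2\Sigma}\le(n+1)e^{6\tau\theta^2}.$$
Markov's inequality with $\theta=\pm t/(12\tau)$ yields $\mathbb P(\|\Delta\|>t)\le2(n+1)e^{-t^2/(24\tau)}$. ∎

*Proof of Lemma 5.* For an admissible $(S,J)$, apply Lemma 7 to the matrices
$$\mathbf 1_lx^{\star\mathsf H}\ \ (l\in S),\qquad h^\star\mathbf 1_i^{\mathsf H}\ \ (i\in J),\qquad m\mathbf 1_l\mathbf 1_i^{\mathsf H}\ \ (l\in S,\ i\in J).$$
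Their combination with coefficients $(u,\bar v,Y)$ is $W(u,v,Y)$. Its Frobenius norm is at most $\|u\|+\|v\|+\|Y\|_F$, which verifies the first hypothesis. For the second, $m^2s_h\le1$ gives
$$1+|S|+\mu^2|J|+m^2|S||J|\le1+2s_h+2\mu^2s_x+4s_x\le6K.$$
Take $T=6K$ and $t=\delta$. Then $Mt^2/(24T)\ge12L$, and $n+1=(|S|+1)(|J|+1)\le4MN$. A union bound over at most $MN$ admissible pairs finishes the proof. ∎

## F Proof of Proposition 4

This appendix is not used in the proofs of Theorems 1–3. Write $d_k=\operatorname{dist}(z^k,z^\star)$. Here "with high probability" means with probability tending to one.

### F.1 The Step Size

Take $h^\star=x^\star=\mathbf 1_1$. For $t\ge1/2$, the pair $(t\mathbf 1_1,t\mathbf 1_1)$ is at distance $\sqrt2|t-1|$ from $z^\star$. Indeed, the best $\alpha$ is positive. With $\beta=\alpha+1/\alpha\ge2$, the squared error is $t^2(\beta^2-2)-2t\beta+2$, which is smallest at $\beta=2$.

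By (4), with high probability $z^0=(t\mathbf 1_1,t\mathbf 1_1)$ up to a common phase, where $t^2=Z_{11}=M^{-1}\sum_j|a_{j1}|^2$. All other entries of $Z$ have modulus at most $1/4$. Also $t\to1$ in probability, and $\mathbb P(t>1)\to1/2$.

At this point $G=(t^2-1)Z$. So with high probability, thresholding keeps the first coordinates, and $z^1=(t_1\mathbf 1_1,t_1\mathbf 1_1)$ with $t_1\ge1/2$ and
$$t_1-1=(t-1)\big(1-\eta t(t+1)\big).$$
If $t>1$, then $d_1/d_0>2\eta-1\ge1-\eta/16$. ∎

### F.2 The Sample Size

Let $x^\star$ have $s$ entries equal to $s^{-1/2}$. Let $h^\star$ have the entry $s^{-1/2}e^{2\pi\mathrm ik^2/s}$ at position $kM/s$, for $k\in[s]$. Since $s$ is odd, the quadratic Gauss sum gives $|b_j^{\mathsf H}h^\star|=M^{-1/2}$. Thus $\mu=1$, and the $y_j$ are independent $\mathcal{CN}(0,1/M)$ variables.

Put $\ell=\log M$ and write $Z=wx^{\star\mathsf H}+Z^\perp$, where $w=Zx^\star$ is a function of $y$. Lemma 7, applied to the pairs $X^\star,\mathbf 1_lx^{\star\mathsf H}$, gives $\|w-h^\star\|_\infty\lesssim\sqrt{\ell/M}$ with high probability. So with high probability,
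$$\|y\|^2\ge1/2,\qquad\|y\|_\infty^2\le2\ell/M,\qquad\|w\|_\infty\le2/\sqrt s.\tag{9}$$
Given $y$, the matrix $Z^\perp$ is a centered circular Gaussian whose entries have variance at most $V=\|y\|^2/M$. Its columns outside $I_x$ equal those of $Z$. They are independent, with covariance $\sum_j|y_j|^2b_jb_j^{\mathsf H}$, whose diagonal entries equal $V$.

**Step 1: the selected supports miss most of the signal.** Condition on a $y$ satisfying (9). Call an entry *large* if $|Z_{li}|^2>\frac54V\ell$. Outside the columns $I_x$, this has probability $M^{-5/4}$. Inside them it has probability at most $M^{-5/4+o(1)}$, because the entries of $wx^{\star\mathsf H}$ are at most $2/s=o(\sqrt{V\ell})$ in modulus. By Markov's inequality, with high probability at most a fraction $M^{-1/5}$ of the rows in $I_h$, and of the columns in $I_x$, contain a large entry.

Let $n$ count the large entries in one column outside $I_x$, so that $\mathbb En=M^{-1/4}$. The correlation matrix of this column has norm at most $4\ell$. Each entry therefore has correlation above $1/9$ in modulus with only $O(\ell^2)$ others. For any remaining pair, the covariance matrix is at most $\frac{10}9VI$. The chance that both entries are large is then at most the chance that a sum of two independent standard exponentials exceeds $\frac94\ell$, which is $O(\ell M^{-9/4})$. Hence
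$$\mathbb En^2\lesssim\ell^2M^{-1/4},\qquad\mathbb P(n\ge1)\ge\frac{(\mathbb En)^2}{\mathbb En^2}\gtrsim\frac{M^{-1/4}}{\ell^2}.$$

By independence, with high probability at least $M^{2/3}$ columns outside $I_x$ contain a large entry. The probability that some row has five large entries outside $I_x$ is at most $M(M^{-1/4})^5\to0$. So at least $M^{2/3}/4>s$ rows contain a large entry as well. Every selected row and column therefore contains one, which gives
$$\|h^\star_{\widehat I_h}\|\le M^{-1/10},\qquad\|x^\star_{\widehat I_x}\|\le M^{-1/10}.\tag{10}$$

**Step 2: two uniform bounds.** Fix $s$-sparse unit vectors $u,v$. Given $y$, the variable $u^{\mathsf H}Z^\perp v$ is Gaussian with variance at most $\|y\|_\infty^2$. Unconditionally, the entries of $\mathcal A(uv^{\mathsf H})$ are independent Gaussians whose variances are at most $s/M$ and sum to one. It follows that $\mathbb E\exp\big(\frac M{2s}\|\mathcal A(uv^{\mathsf H})\|^2\big)\le e^{M/s}$. Thus each of the events
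$$|u^{\mathsf H}Z^\perp v|^2>t\|y\|_\infty^2,\qquad\|\mathcal A(uv^{\mathsf H})\|^2>2+2st/M$$
has probability at most $e^{-t}$.

Take $1/4$-nets of the unit spheres on all supports. This gives at most $M^{2s}9^{4s}$ pairs, and the norm of a sesquilinear map is at most twice its maximum on such nets. With $t=3s\ell$, we obtain with high probability
$$|u^{\mathsf H}Z^\perp v|\lesssim\ell\sqrt{s/M},\qquad\|\mathcal A(uv^{\mathsf H})\|^2\lesssim\ell\tag{11}$$
for all $s$-sparse unit $u,v$. Together with (9) and (10), this shows $\sigma_1\lesssim M^{-1/10}$.

**Step 3: the first iteration makes too little progress.** Given $y$, every $s\times s$ submatrix of $Z$ with column set different from $I_x$ has a density. Almost surely, its leading singular vectors have no zero entry. On the event (10), the first iteration therefore keeps $\widehat I_h,\widehat I_x$ for all sufficiently small $\eta$. Choose a deterministic $\eta_s\le1/M$ so that, with high probability, this holds for all $\eta\le\eta_s$.

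Write $z^0=\sqrt{\sigma_1}(u,v)$. Since $(Zv)_{\widehat I_h}=\sigma_1u$,
$$h^1-h^0=\eta\sqrt{\sigma_1}\Big(u-\big[\mathcal A^{\mathsf H}(\mathcal A(uv^{\mathsf H}))\,v\big]_{\widehat I_h}\Big).$$
By (11) and Cauchy–Schwarz, $\|h^1-h^0\|\lesssim\eta\ell\|h^0\|$. Likewise, $\|x^1-x^0\|\lesssim\eta\ell\|x^0\|$. These relative bounds are unchanged by a common rescaling.

Rescale both iterates by the $\alpha$ that is optimal for $z^1$, and call the results $\tilde z^0,\tilde z^1$. Let $\hat z$ be the restriction of $z^\star$ to the selected supports. Optimality gives $\|\tilde z^1-\hat z\|\le\|z^1-\hat z\|$, so
$$\|\tilde z^1\|\le\|z^1\|+2\|\hat z\|\lesssim M^{-1/20}.$$
Since $\eta\ell\to0$, the relative bounds imply
$$d_0\le d_1+\|\tilde z^0-\tilde z^1\|\le d_1+O(\eta\ell M^{-1/20}).$$
Finally, $d_0\ge\|z^\star-\hat z\|\ge1$ by (10). For large $s$, it follows that $d_1>(1-\eta/16)d_0$. ∎
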